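# Which Scores Shrink the Feasibility Region Fastest? Uniqueness of the Gaussian and the Price of a Rating Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear preference can be learned by intersecting the half-spaces given by pairwise comparisons of responses scored on $n$ independent attributes. We ask which score distributions make this feasibility region smallest on average, and how close a rating scale $\{0,\dots,d\}$ can come to them.

We prove that isotropic Gaussian scores are the only optimum, for every $n\ge2$ and every number $k\ge2$ of comparisons. The case $n=2$ rests on a characterization of the normal law: if $X_1,\dots,X_4$ are i.i.d. and $(X_1-X_2)/(X_3-X_4)$ is standard Cauchy, then the $X_i$ are normal.

On a rating scale, the smallest possible distance of the constraints from uniformity has order $\sqrt{\log d}/d$ in every dimension. The smallest relative excess of volume over the Gaussian has order $k^2(\sqrt{\log d}/d)^{n+1}$ for $k\le d/\sqrt{\log d}$. Both logarithms disappear if the attributes may be dependent.

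**Keywords:** Preference Learning, Feasibility Region, Characterization of the Normal Law, Discrepancy

## 1 | Introduction

One way to align a language model with a user is to score each response on a few attributes and learn how the user weighs them. Each comparison of two responses confines the weights to a half-space. The Cutting Plane Preference Learner of Simeone [1] estimates the weights from the intersection of these half-spaces, called the feasibility region.

### Motivation

The analysis in [1] starts from the fact that isotropic Gaussian scores give uniformly oriented constraints. It treats binomial ratings as a perturbation of that case. In its simulations, the isotropic Gaussian shrinks the region fastest among the distributions tried.

It is not clear that the Gaussian is alone in this. With two attributes, uniform orientation means that a ratio of independent variables is Cauchy, and many non-Gaussian variables have a Cauchy ratio [2, 3]. Nor is it clear how well bounded integer ratings can imitate the Gaussian.

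### Goal

We seek all optimal score distributions, and the exact order of the loss on a finite rating scale.

### Original Contribution

Both responses are drawn from the same law throughout.

- The isotropic Gaussian is the unique optimum among laws with independent attributes, with no moment or density assumption (Theorems 4.1 and 4.2).
- For independent ratings in $\{0,\dots,d\}$, we give matching upper and lower bounds on the distance from uniformity and on the excess volume (Theorems 4.3 and 4.4).
- We solve the same problems for dependent ratings (Theorem 4.5). Independence turns out to cost a factor $\sqrt{\log d}$ in the number of levels.

### 1.1. Outline

Section 2 reviews earlier work, and Section 3 formulates the problem. Section 4 contains the results and proofs. Section 5 discusses their limits.

## 2 | Related Works

We first recall two classical problems, and then the known guarantees for learning from signs.

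### 2.1. Related Problems and Solutions

#### 2.1.1. Characterizations of the Normal Law

Laha [2] and Steck [3] found non-normal i.i.d. variables with a Cauchy ratio. Laha [4] recovered normality under additional hypotheses, and our use of the transform $\mathbb E|Z|^s$ follows that work. With three or more variables the ambiguity vanishes: independent coordinates with a uniform direction are normal, by results of Kotlarski [5] and Letac [6].

The new case of our characterization is therefore that of two variables. We show that the nonnegativity of the characteristic function of a difference is enough to exclude every counterexample.

#### 2.1.2. Discrepancy of Hyperplane Tessellations

Bilyk and Lacey [7] studied the discrepancy that we use, for hyperplanes that can be placed freely. The kernel identity in Lemma 5 is a form of their Stolarsky principle. Our hyperplanes must instead come from a product law on a grid.

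Lemma 2 follows the idea of LeVeque's inequality [8] that a local defect forces a mean-square defect. The divisor computation in Lemma 5 goes back to Franel [9].

### 2.2. State of the Art Review

For Gaussian constraints, the cell containing a given vector has radius $O(n/k)$ up to logarithms; see [10]. Ai, Lapanowski, Plan and Vershynin [11] treat non-Gaussian coordinates. Their guarantees need either a target with small coordinates or closeness to a Gaussian in total variation, which fails for discrete laws.

For binomial ratings, Corollary 3 of [1] states a bound of order $d^{-1/2}$ on the distance of the constraint angle from uniformity. We know of no earlier work that optimizes over rating distributions. No result of [1] is used in our proofs.

## 3 | Problem Formulation and Methods

This section fixes the model and the two quantities to be minimized.

### 3.1. Interaction Protocol

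Let $n\ge2$, and let $\lambda$ be the uniform probability measure on the unit sphere of $\mathbb R^n$. The user has a preference vector $v^*\sim\lambda$.

In each comparison, the two score vectors (contexts) $\mathbf c_1,\mathbf c_2$ are drawn independently from a law $P$ that is not a point mass. We observe $Z=\mathbf c_1-\mathbf c_2$ and $\operatorname{sgn}\langle Z,v^*\rangle$, where $\operatorname{sgn}0=0$. As in [1], comparisons with $Z=0$ are discarded. We write $\mathbb P^*$ and $\mathbb E^*$ for conditioning on $Z\ne0$, and set
$$p_j=\mathbb P(Z_j=0),\qquad p_j^*=\mathbb P^*(Z_j=0).$$

### 3.2. Offline Feasibility Problem

After $k$ independent retained comparisons, the feasibility region $\mathbf V_k$ consists of the unit vectors that reproduce all observed signs. For unit vectors $v,w$ put
$$\chi_{v,w}(z)=\tfrac12\left|\operatorname{sgn}\langle z,v\rangle-\operatorname{sgn}\langle z,w\rangle\right|,\qquad \rho(v,w)=\mathbb E^*\chi_{v,w}(Z).$$
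By Fubini's theorem, almost every $v$ has no ties, meaning that $\mathbb P^*(\langle Z,v\rangle=0)=0$. For two such vectors, $\rho$ is their probability of disagreement. Hence the mean volume of the region is
$$A_k(P)=\mathbb E\,\lambda(\mathbf V_k)=\iint(1-\rho)^k\,d\lambda\,d\lambda .$$
Isotropic Gaussian contexts give $\rho(v,w)=\angle(v,w)/\pi$. We call their mean volume $A_k^\circ$.

**Definition 1 (Discrepancy and Excess Volume).**
$$D(v,w)=\rho(v,w)-\frac{\angle(v,w)}\pi,\qquad \Delta(P)=\sup_{v,w}|D(v,w)|,\qquad R_k(P)=\frac{A_k(P)}{A_k^\circ}-1 .$$

For $n=2$, $\Delta$ is within a factor 2 of the Kolmogorov distance between the constraint angle modulo $\pi$ and the uniform law.

Norms $\|\cdot\|_q$ refer to $\lambda\otimes\lambda$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $n$ unless stated otherwise. The letter $\xi$ denotes a standard Cauchy variable.

### 3.3. Model Assumptions

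**Assumption 1 (Independence).** *$P$ is a product measure. Its marginals may differ.*

**Assumption 2 (Rating Scale).** *$P$ is supported on $\{0,\dots,d\}^n$, where $d\ge2$.*

Both come from [1]. Each is in force only where it is invoked. We write $\tau=\sqrt{\log d}/d$, so that $\tau\le d^{-1/2}$.

## 4 | Optimal Distributions and Analysis

We first relate volume to discrepancy. We then treat the Gaussian case, the discrete case and the dependent case in turn.

### 4.1. Volume and Discrepancy

The angle between two independent uniform vectors has density $\omega(\theta)\propto\sin^{n-2}\theta$, so $A_k^\circ\asymp k^{1-n}$. Let $\mathbb E_\theta$ average over a uniformly rotated pair at angle $\theta$. Three facts will be used.

- $\mathbb E_\theta D=0$, since each $z\neq0$ separates such a pair with probability $\theta/\pi$.
- $\rho$ satisfies the triangle inequality.
- $D$ is additive along great-circle arcs shorter than $\pi$, since $\operatorname{sgn}\langle z,\cdot\rangle$ is monotone on them.

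**Lemma 1.** *Let $k\ge2$ and $N(\theta)=\mathbb E_\theta\min\{k^2D^2,1\}$. Then $R_k\ge0$, and:*

*(a) $N(\theta)\lesssim R_k$ for all $\theta\le1/k$;*

*(b) $\Delta\lesssim R_k^{1/(4n-2)}$;*

*(c) $R_k\lesssim k^2e^{k\Delta}\|D\|_2^2$.*

*Proof.* Put $x=1-\theta/\pi$ and $T=(x-D)^k-x^k+kx^{k-1}D$. Convexity gives $T\ge0$. Since $\mathbb E_\theta D=0$,
$$A_k-A_k^\circ=\int_0^\pi\mathbb E_\theta T\;\omega(\theta)\,d\theta\ \ge0. \tag{4.1}$$

(a) Let $\theta\le3/k$, so that $x\ge1-1/k$. For $|D|\le1/(2k)$, Taylor's formula gives
$$T\ge\tbinom k2\left(1-\tfrac3{2k}\right)^{k-2}D^2\gtrsim k^2D^2.$$
As $T$ is convex in $D$ with minimum at $0$, we get $T\gtrsim\min\{k^2D^2,1\}$ for all $D$. On $[1/k,3/k]$ we have $\omega\asymp k^{2-n}$, so
$$R_k\gtrsim k\int_{1/k}^{3/k}N(\theta)\,d\theta .$$
For $\theta_0\le1/k$, additivity gives $N(\theta_0)\le2N(\theta)+2N(\theta+\theta_0)$. Averaging over $\theta\in[1/k,2/k]$ proves (a).

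(b) For $\theta\le1/k$, $D$ has mean zero and its negative part is at most $1/k$. Thus $\mathbb E_\theta|D|\le2\sqrt{N(\theta)}/k$. Cutting an arbitrary arc into $4k$ equal parts and using (a), we obtain $\|D\|_1\lesssim\sqrt{R_k}$.

Fix $v$, and let $v',v''$ be independent and uniform in the cap of angular radius $\eta\le1$ about $v$. For $z\ne0$ put $q=\mathbb P(\langle z,v'\rangle>0)$. Reflection in $z^\perp$ shows that a closed side of $z^\perp$ containing $v$ holds at least half of the cap. Therefore
$$\mathbb E\chi_{v,v'}(z)=\min\{q,1-q\}\le2q(1-q)=\mathbb E\chi_{v',v''}(z).$$
It follows that $\mathbb E\rho(v,v')\le\mathbb E\rho(v',v'')\lesssim\eta+\eta^{2-2n}\|D\|_1$. Perturb $w$ independently in the same way. The triangle inequality gives
$$|D(v,w)|\le\mathbb E|D(v',w')|+\mathbb E\rho(v,v')+\mathbb E\rho(w,w')+\tfrac{2\eta}\pi\lesssim\eta+\eta^{2-2n}\|D\|_1 .$$
Optimizing over $\eta$ proves (b).

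(c) Taylor's formula and $x+\Delta\le e^{\Delta-\theta/\pi}$ give $T\lesssim k^2e^{k\Delta}e^{-k\theta/\pi}D^2$. With $W(\theta)=\mathbb E_\theta D^2$, (4.1) yields $R_k\lesssim k^2e^{k\Delta}\sup_{\theta<\pi}W(\theta)$.

For $\theta_0<\pi/4$, average $W(\theta_0)\le2W(\theta)+2W(\theta+\theta_0)$ over $\theta\in[\pi/4,\pi/2]$ to get $W(\theta_0)\lesssim\|D\|_2^2$. Finally, $W(4\theta_0)\le16W(\theta_0)$. □

**Lemma 2 (Ties and Gaps).** *Let $k\ge2$ and $0<\eta\le1/(2k)$. Let $K$ be the cap of radius $\eta$ about the coordinate vector $e_j$. Suppose that either (i) $p_j^*\ge4\eta$, or (ii) $\rho\le\eta/10$ on $K\times K$. Then $\Delta\ge\eta/5$ and $R_k\gtrsim k^2\eta^{n+1}$.*

*Proof.* Take $v,w$ independent and uniform in $K$.

In case (i), each $z\ne0$ with $z_j=0$ separates them with probability $1/2$. The contribution of these $z$ to $\rho(v,w)$ lies in $[0,p_j^*]$ and has mean $p_j^*/2$. With probability at least $1/3$ it is at least $p_j^*/4$, and then $D\ge\eta-2\eta/\pi\ge\eta/5$.

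In case (ii), $\angle(v,w)\ge\eta$ with probability $\gtrsim1$, and then $D\le-\eta/5$.

In both cases $\Delta\ge\eta/5$, and Lemma 1(a) gives
$$\lambda(K)^2k^2\eta^2\lesssim\int_0^{2\eta}N(\theta)\,\omega(\theta)\,d\theta\lesssim\eta^{n-1}R_k .$$
Since $\lambda(K)\asymp\eta^{n-1}$, the claim follows. □

**Lemma 3 (Reduction to a Ratio).** *Suppose Assumption 1 holds and $\Delta\le1/25$. Then $p_j/2\le p_j^*\le2\Delta$ for every $j$. Let $Y_1,\dots,Y_n$ be independent, with $Y_j$ distributed as $|Z_j|$ given $Z_j\ne0$. Then for $i\ne j$,*
$$\sup_{t>0}\left|\mathbb P(Y_j/Y_i>t)-\mathbb P(|\xi|>t)\right|\le5\Delta. \tag{4.2}$$

*Proof.* If $w$ has no ties, then $\rho(e_j,w)\ge p_j^*/2$. Letting $w\to e_j$ gives $p_j^*\le2\Delta$. By independence, $p_j^*\ge p_j\,\mathbb P^*(Z_i\ne0)\ge p_j/2$.

Take $v,w$ proportional to $te_i\pm e_j$. Then $\angle(v,w)/\pi=\mathbb P(|\xi|>t)$. Also $\rho(v,w)=\mathbb P^*(|Z_j|>t|Z_i|)$ for all but countably many $t$. Conditioning further on $Z_iZ_j\ne0$ changes probabilities by at most $4\Delta$ and produces the law of $(Y_i,Y_j)$. Right-continuity covers the remaining $t$. □

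### 4.2. Isotropic Gaussian Case

A difference of two i.i.d. variables has a nonnegative characteristic function. The next theorem needs only this property.

**Theorem 4.1 (Cauchy Ratios).** *Let $Z_1,Z_2$ be independent and almost surely nonzero, with nonnegative characteristic functions $\varphi_1,\varphi_2$. If $|Z_2/Z_1|$ is distributed as $|\xi|$, then $Z_1$ and $Z_2$ are centered Gaussians with the same variance.*

*Proof.* Write $x=\operatorname{Re}s$ and
$$M_j(s)=\mathbb E|Z_j|^s,\qquad J_j(s)=\int_0^\infty t^{s-1}\varphi_j(t)\,dt,\qquad M_0(s)=\frac{2^{s/2}}{\sqrt\pi}\,\Gamma\!\left(\frac{s+1}2\right).$$
Here $M_0$ is the transform of a standard Gaussian. We show that $M_1/M_0$ extends to an entire function of order at most one with no zeros.

Both variables are symmetric, so $Z_2/Z_1$ and $Z_1/Z_2$ are standard Cauchy. Hence $\mathbb E\varphi_2(t/|Z_1|)=e^{-t}$ for $t>0$, and likewise with the indices exchanged. Multiply by $t^{s-1}$ and integrate. Since $\varphi_j\ge0$, Tonelli's theorem gives, for real $s>0$,
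$$M_1(s)J_2(s)=\Gamma(s)=M_2(s)J_1(s). \tag{4.3}$$
All four factors are positive, so all are finite. They are therefore analytic on $x>0$, and (4.3) holds there. In particular, $M_1$ and $M_2$ have no zeros on $x>0$.

For $|x|<1$, independence gives
$$M_1(s)M_2(-s)=\mathbb E|\xi|^s=M_0(s)M_0(-s),$$
first for real $s$, which shows finiteness, and then for complex $s$. The right side does not vanish. So both $M_j$ are analytic and zero-free on $x>-1$, and
$$B(s)=\begin{cases}M_1(s)/M_0(s),&x>-1,\\ M_0(-s)/M_2(-s),&x<1\end{cases}$$
is a well-defined entire function without zeros.

To bound its growth, choose $t_0>0$ with $\varphi_2\ge1/2$ on $[0,t_0]$. By (4.3),
$$|M_1(s)|\le M_1(x)\le2t_0^{-x}\,\Gamma(x+1)\qquad(x>0).$$
Also, $M_1$ is bounded on $-1/2\le x\le0$. For $x\ge1/2$, (4.3) and Jensen's inequality give
$$\frac1{|M_2(s)|}\le\frac{J_1(x)}{|\Gamma(s)|}=\frac{\Gamma(x)}{M_2(x)\,|\Gamma(s)|}\le\frac{\Gamma(x)}{M_2(1/2)^{2x}\,|\Gamma(s)|}.$$
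Use the first formula for $B$ on $x\ge-1/2$ and the second on $x\le-1/2$. Stirling's formula gives $|B(s)|\le e^{O(|s|\log|s|)}$ as $|s|\to\infty$.

By Hadamard's factorization theorem, $B$ is the exponential of an affine function. Since $B(0)=1$ and $B$ is positive on the real line, $B(s)=\sigma^s$ for some $\sigma>0$. Thus $M_1(s)=M_2(s)=\sigma^sM_0(s)$. Imaginary values of $s$ determine the law of $\log|Z_j|$, and symmetry gives $Z_j\sim\mathcal N(0,\sigma^2)$. □

**Theorem 4.2 (Uniqueness of the Gaussian).** *Let $n,k\ge2$. Under Assumption 1, $A_k(P)\ge A_k^\circ$, with equality if and only if $P=\mathcal N(\mu,\sigma^2I)$ for some $\mu\in\mathbb R^n$ and $\sigma>0$.*

*Proof.* The inequality is (4.1), and these Gaussians attain it. Conversely, $R_k=0$ forces $\Delta=0$ by Lemma 1(b). By Lemma 3, every pair $Z_i,Z_j$ satisfies the hypotheses of Theorem 4.1. So the $Z_j$ are Gaussian with a common variance.

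Cramér's theorem [12] states that independent variables with a Gaussian sum are Gaussian. Hence the marginals of $P$ are Gaussian with a common variance. □

For $n=2$, it matters that the two responses share a law. If $\mathbf c_2=0$ and the coordinates of $\mathbf c_1$ are reciprocals of independent standard Gaussians, the constraints are also uniform.

### 4.3. Discrete Case

#### 4.3.1. Discrepancy

Two bounded independent variables can have a nearly Cauchy ratio only if one of them is typically much smaller than its bound. On a rating scale, this forces ties.

**Lemma 4 (Bounded Ratios).** *Let $Y_1,Y_2$ be independent with values in $(0,d]$. Suppose the Kolmogorov distance between $Y_2/Y_1$ and $|\xi|$ is at most $\epsilon\in(0,1/e]$. Then, with an absolute constant,*
$$\mathbb EY_1\cdot\mathbb EY_2\lesssim\frac{d^2}{\log(1/\epsilon)} .$$

*Proof.* Put $L=\log(1/\epsilon)$ and $F(s)=\mathbb E(Y_1/d)^s\,\mathbb E(Y_2/d)^s$. This function is analytic on $\operatorname{Re}s>0$. It is continuous and bounded by $1$ on the closed half-plane, and $|F(it)|=|\mathbb E(Y_2/Y_1)^{it}|$.

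The variables $\log|\xi|$ and $\log(Y_2/Y_1)$ fall outside $(-L,L]$ with probabilities at most $2\epsilon$ and $4\epsilon$. Integrating by parts on that interval gives
$$\left|\mathbb E(Y_2/Y_1)^{it}-\mathbb E|\xi|^{it}\right|\le(8+2L|t|)\,\epsilon .$$
Now $\mathbb E|\xi|^{it}=1/\cosh(\pi t/2)$, and $e^{\pi|t|/2}\le\epsilon^{-1/2}$ for $|t|\le L/\pi$. On this range we therefore have $|F(it)|\le Ce^{-\pi|t|/2}$, with an absolute $C\ge1$.

For a bounded analytic function on a half-plane, the logarithm of the modulus is at most the Poisson integral of its boundary values [13]. Using $|F|\le1$ for $|t|>L/\pi$, we get
$$\log F(1)\le\frac1\pi\int_{\mathbb R}\frac{\log|F(it)|}{1+t^2}\,dt\le\log C-\int_0^{L/\pi}\frac{t\,dt}{1+t^2}\le\log\frac{\pi C}{L}.\qquad\square$$

**Corollary 1 (Forced Ties).** *Suppose Assumptions 1 and 2 hold and $\Delta\le1/25$. Then $\Delta>0$ and, with an absolute constant,*
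$$\max_jp_j^*\gtrsim\frac{\sqrt{\log(1/\Delta)}}d .$$

*Proof.* By Cauchy–Schwarz, $\mathbb P(Z_j=m)\le p_j$ for every integer $m$. By Markov's inequality, $|Z_j|\le2\mathbb E|Z_j|$ with probability at least $1/2$. Hence
$$p_j\ge\frac1{8\,\mathbb E|Z_j|+2}. \tag{4.4}$$
Lemma 3 now gives $\Delta>0$. By (4.2) and Lemma 4, some $j\in\{1,2\}$ has $\mathbb EY_j\lesssim d/\sqrt{\log(1/\Delta)}$. Since $\mathbb EY_j\ge\max\{1,\mathbb E|Z_j|\}$, we obtain $p_j^*\ge p_j/2\ge1/(20\,\mathbb EY_j)$. □

**Theorem 4.3 (Optimal Discrepancy).** *Over all laws satisfying Assumptions 1 and 2,*
$$\inf_P\Delta(P)\asymp\frac{\sqrt{\log d}}d ,$$
*with absolute constants, uniformly in $n\ge2$.*

*Proof.* All constants here are absolute. If $\Delta\ge d^{-1/2}/25$, the lower bound is immediate. Otherwise Corollary 1 and Lemma 3 give $2\Delta\ge\max_jp_j^*\gtrsim\tau$.

For the upper bound, let $b=\lfloor d/2\rfloor\ge d/3$ and $\sigma=1/(9\tau)$. Generate each score independently as follows. Draw from $\mathcal N(0,\sigma^2)$, clip to $[-b,b]$, round randomly and without bias to a neighboring integer, and add $b$.

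Then $Z=G+U+E$, where $G\sim\mathcal N(0,2\sigma^2I)$, $U$ is the clipping error and $E$ is the rounding error. Fix a unit vector $v$. The coordinates of $U$ are independent and centered, so
$$\mathbb P(|\langle U,v\rangle|>1)\le\mathbb E\langle U,v\rangle^2\le2\sigma^2e^{-b^2/(2\sigma^2)}\le d^{-2}.$$
Given the Gaussian draws, Hoeffding's inequality gives $\mathbb P(|\langle E,v\rangle|\ge t)\le2e^{-t^2}$. The density of $\langle G,v\rangle$ is $O(\tau)$, so
$$\mathbb P\big(\operatorname{sgn}\langle Z,v\rangle\ne\operatorname{sgn}\langle G,v\rangle\big)\le d^{-2}+2\,\mathbb Ee^{-(|\langle G,v\rangle|-1)_+^2}\lesssim\tau .$$
This also bounds $\mathbb P(Z=0)$. Applying it to $v$ and to $w$ gives $|D(v,w)|\lesssim\tau$. □

Binomial ratings have $\mathbb E|Z_j|\le\sqrt d$, so (4.4) and Lemma 3 give $\Delta\gtrsim d^{-1/2}$. They need order $d^2/\log d$ levels or more to match the best ratings on $\{0,\dots,d\}$.

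**Corollary 2 (2d Sample Complexity).** *Let $n=2$, fix $v^*$ with no ties, and let $\pi\Delta<\theta<\pi$ and $0<\delta<1$. If $k\ge\pi\log(2/\delta)/(\theta-\pi\Delta)$, then $\mathbf V_k$ lies within angle $\theta$ of $v^*$ with probability at least $1-\delta$.*

*Proof.* The region is an arc containing $v^*$. Each of the two points at angle $\theta$ from $v^*$ remains feasible with probability at most $(1-\theta/\pi+\Delta)^k\le\delta/2$. □

The ratings of Theorem 4.3 thus recover the Gaussian bound up to a factor $1+o(1)$ whenever $\theta/\tau\to\infty$. The binomial bound in [1] requires $\theta\gtrsim d^{-1/2}$.

#### 4.3.2. Volume

By Lemma 1(c), the volume is controlled by the mean square of $D$, which can be far smaller than $\Delta^2$. To estimate it, define the lattice summation error of a function $\phi$ on $\mathbb R^m$ by
$$\Lambda_r\phi=r^{-m}\sum_{z\in\mathbb Z^m}\phi(z/r)-\int\phi,\qquad r\ge1 .$$
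For Schwartz $\phi$ and any integer $q>m$, Poisson summation gives $\Lambda_r\phi=\sum_{\ell\ne0}\hat\phi(r\ell)=O(r^{-q})$. The constant is controlled by the $L^1$ norms of the derivatives of order $q$.

**Lemma 5 (Lattice Sums over Wedges).** *For a Schwartz function $g$ on $\mathbb R^n$, with constants depending on $n$ and $g$,*
$$\sup_{v,w}|\Lambda_r(g\chi_{v,w})|\lesssim r^{-1},\qquad\|\Lambda_r(g\chi_{v,w})\|_2\lesssim r^{-(n+1)/2}.$$

*Proof.* Compare sum and integral on cubes of side $1/r$. The cubes meeting $v^\perp\cup w^\perp$ lie in two slabs of width $O(1/r)$ and contribute $O(1/r)$. On each other cube $\chi_{v,w}$ is constant, so these cubes also contribute $O(1/r)$ in total. This proves the first bound.

For the second, we begin with a smooth function $h$ supported in $\{1/2\le|x|\le2\}$. Assume that its derivatives up to order $2n+1$ are bounded by $1$, and that its support contains no two opposite directions.

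*Step 1: half-spaces.* We claim that
$$\int\Lambda_r\big(h\,\mathbf 1_{\{\langle v,\cdot\rangle>0\}}\big)^2\,d\lambda(v)\lesssim r^{-n-1}. \tag{4.5}$$
After permuting and reflecting coordinates, it suffices to treat $v$ proportional to $(-a,1)$ with $a\in[-1,1]^{n-1}$. In this chart $\lambda$ has bounded density.

Let $\beta_j(s)=-\sum_{m\ne0}(2\pi im)^{-j}e^{2\pi ims}$ be the periodic Bernoulli functions. For $\phi\in C_c^\infty(\mathbb R)$ and $s\notin\mathbb Z$, the Euler–Maclaurin formula reads
$$\sum_{t\in\mathbb Z,\ t>s}\phi(t)=\int_s^\infty\phi+\sum_{j=1}^n(-1)^{j-1}\beta_j(s)\phi^{(j-1)}(s)+O\Big(\int|\phi^{(n)}|\Big).$$
Apply it with $\phi(t)=h(x/r,t/r)$ and $s=\langle a,x\rangle$, for each $x\in\mathbb Z^{n-1}$. This is legitimate for almost every $a$. For $x=0$ it holds because $\phi$ vanishes near $0$. Sum over $x$ and multiply by $r^{-n}$.

The remainders total $O(r^{-n})$. The integrals form a lattice sum of the smooth function $y\mapsto\int_{\langle a,y\rangle}^\infty h(y,t)\,dt$. By Poisson summation, they give the integral of $h$ over the half-space up to $O(r^{-n})$.

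The remaining terms are
$$\pm\, r^{-n-j+1}\sum_{x\ne0}\beta_j(\langle a,x\rangle)\,u(x/r),\qquad u(y)=(\partial_n^{j-1}h)(y,\langle a,y\rangle).$$
Write $u(x/r)$ as the integral of $\partial_1\cdots\partial_{n-1}u$ over $\{y\le x/r\}$, with the order taken coordinatewise. This derivative is bounded uniformly in $a$ and is supported in $[-2,2]^{n-1}$. By Minkowski's inequality, (4.5) follows once we show
$$\int_{[-1,1]^{n-1}}\Big|\sum_{x\in Q}\beta_j(\langle a,x\rangle)\Big|^2da\lesssim r^{n-1} \tag{4.6}$$
for every subset $Q$ of $Q_r=\{x\in\mathbb Z^{n-1}:0<|x|_\infty\le2r\}$.

By Parseval's identity, the left side of (4.6) is at most a constant times
$$\sum_{m,m'\ge1}\frac{\#\{(x,x')\in Q_r^2:\ mx=m'x'\}}{mm'} .$$
Write $m=\ell p$ and $m'=\ell q$ with $p,q$ coprime. Then $x=qy$ and $x'=py$ for an integer vector $y$ with $0<|y|_\infty\le2r/\max\{p,q\}$. There are at most $(6r)^{n-1}/\sqrt{pq}$ such vectors. Since $\sum_{\ell,p,q}\ell^{-2}(pq)^{-3/2}$ converges, (4.6) follows.

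*Step 2: wedges.* For $x,y\ne0$, put
$$\kappa(x,y)=\int\operatorname{sgn}\langle v,x\rangle\operatorname{sgn}\langle v,y\rangle\,d\lambda(v)=1-\frac{2\angle(x,y)}\pi .$$
For almost all $v,w$ we have $2\chi_{v,w}(x)=1-\operatorname{sgn}\langle v,x\rangle\operatorname{sgn}\langle w,x\rangle$. Hence
$$\iint\chi_{v,w}(x)\chi_{v,w}(y)\,d\lambda\,d\lambda=\frac{1+\kappa^2}4=\frac\kappa2+\frac{\angle(x,y)^2}{\pi^2}.$$
By Fubini's theorem,
$$\|\Lambda_r(h\chi_{v,w})\|_2^2=\frac12\int\Lambda_r\big(h\operatorname{sgn}\langle v,\cdot\rangle\big)^2d\lambda(v)+\frac1{\pi^2}(\Lambda_r\otimes\Lambda_r)\big[h(x)h(y)\angle(x,y)^2\big].$$
The first term is $O(r^{-n-1})$, by (4.5) and Poisson summation for $h$. The function in brackets is smooth, because $\arccos^2$ is smooth on $(-1,1]$. Poisson summation therefore bounds the second term by $O(r^{-2n-1})$.

*Step 3: general $g$.* Take a smooth partition of unity $\sum_{j\in\mathbb Z}\sum_\alpha\psi_\alpha(2^{-j}x)=1$ on $x\ne0$, with finitely many $\psi_\alpha$, each supported as $h$ was. The derivatives of $h_{j,\alpha}(x)=g(2^jx)\psi_\alpha(x)$ up to order $2n+1$ are $O(\min\{1,2^{-jn}\})$.

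The pieces with $2^jr<1$ sum to a bounded function supported in $|x|\le2/r$, and contribute $O(r^{-n})$. Every other piece contributes $2^{jn}\Lambda_{2^jr}(h_{j,\alpha}\chi_{v,w})$. By Step 2, its norm is
$$\lesssim\min\{1,2^{-jn}\}\,2^{j(n-1)/2}\,r^{-(n+1)/2}.$$
These bounds are summable over $j\in\mathbb Z$. □

**Lemma 6 (Radial Profiles).** *Let $f$ be a radial Schwartz probability density. Let $P$ be a law on $\mathbb Z^n$ with*
$$\sum_x|P(x)-r^{-n}f(x/r)|\lesssim r^{-n}. \tag{4.7}$$
*Then $\Delta\lesssim1/r$, and $R_k\lesssim k^2r^{-n-1}$ for $2\le k\lesssim r$. The constants may also depend on $f$.*

*Proof.* Let $g=f*f$, which is again a radial Schwartz density. Up to $O(r^{-n})$ in $\ell^1$, the mass function of $Z$ is
$$r^{-2n}\sum_xf(x/r)f((x-z)/r)=r^{-n}g(z/r)+r^{-n}\Lambda_r\big[f(\cdot)f(\cdot-z/r)\big].$$
The $L^1$ norms of the derivatives of $f(\cdot)f(\cdot-y)$ decay faster than any power of $|y|$. By Poisson summation, the last term is also $O(r^{-n})$ in $\ell^1$.

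In particular $\mathbb P(Z=0)\lesssim r^{-n}$. Since $g$ is radial, $\int g\chi_{v,w}=\angle(v,w)/\pi$. Thus $D(v,w)=\Lambda_r(g\chi_{v,w})+O(r^{-n})$ uniformly in $v,w$. Apply Lemma 5 and Lemma 1(c). □

**Theorem 4.4 (Optimal Volume).** *Let $n,d\ge2$ and $2\le k\le d/\sqrt{\log d}$. Over all laws satisfying Assumptions 1 and 2,*
$$\inf_PR_k(P)\asymp k^2\left(\frac{\sqrt{\log d}}d\right)^{n+1}.$$
*The order is attained by a truncated discrete Gaussian that does not depend on $k$.*

*Proof.* Suppose first that $d$ is bounded in terms of $n$. Then so is $k$, and $R_k\le1/A_k^\circ\lesssim1$. Lemma 1(b) and Theorem 4.3 give $R_k\gtrsim1$. We may therefore assume that $d$ is large.

For the lower bound, suppose $R_k\le k^2\tau^{n+1}$, since otherwise there is nothing to prove. As $k\tau\le1$, we get $R_k\le\tau\le d^{-1/2}$. Lemma 1(b) gives $\Delta\lesssim d^{-1/(8n-4)}$. By Corollary 1, some $p_j^*\ge\gamma\tau$, where $\gamma\in(0,1]$ depends only on $n$. Lemma 2(i) with $\eta=\gamma\tau/4$ yields $R_k\gtrsim k^2\tau^{n+1}$.

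For the upper bound, let $f$ be the standard Gaussian density on $\mathbb R^n$, and put $b=\lfloor d/2\rfloor$ and $r=1/(6\sqrt n\,\tau)$. Take $P(x)\propto f(x/r)$ on $\{-b,\dots,b\}^n$, which is a product law.

The weights $r^{-n}f(x/r)$ have total mass $1+O(r^{-n})$ on $\mathbb Z^n$. Their mass outside the cube is $\lesssim e^{-b^2/(2r^2)}\le d^{-2n}$. So (4.7) holds, and Lemma 6 gives $R_k\lesssim k^2\tau^{n+1}$. Adding $b$ to every score moves the support into $\{0,\dots,d\}^n$ without changing $Z$. □

### 4.4. Dependent Case

**Theorem 4.5 (Dependent Ratings).** *Let $n\ge2$ and $2\le k\le d$. Over all laws satisfying Assumption 2 alone,*
$$\inf_P\Delta(P)\asymp\frac1d,\qquad\inf_PR_k(P)\asymp\frac{k^2}{d^{\,n+1}} .$$

*Proof.* For the upper bounds, fix a smooth radial density $f$ supported in the unit ball. Put $r=\lfloor d/2\rfloor$ and $P(x)\propto f(x/r)$. For large $d$, Poisson summation gives (4.7), so Lemma 6 applies. Translate the scores as before. Bounded $d$ is absorbed in the constants.

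For the lower bounds, let $\eta=1/(2d\sqrt n)$. Any possible difference $z$ with $z_1\ne0$ has $|z_1|/|z|\ge2\eta$. So $\langle z,\cdot\rangle$ has constant sign on the cap $K$ of radius $\eta$ about $e_1$, and hence $\rho\le p_1^*$ on $K\times K$. If $p_1^*\le\eta/10$, apply Lemma 2(ii). Otherwise apply Lemma 2(i) with radius $\eta/40$. □

## 5 | Conclusions

Among independent scores, only the isotropic Gaussian minimizes the mean volume of the feasibility region. This holds even with two attributes, where the classical ratio characterization fails.

To imitate the Gaussian closely, independent ratings must concentrate at least one attribute on about $d/\sqrt{\log d}$ levels or fewer. The ties this creates determine the order of both the discrepancy and the excess volume. Dependent ratings can spread over the whole scale.

### 5.1. Future Works

The constants in Theorems 4.4 and 4.5 depend on $n$, and we have not tracked them. Theorem 4.4 stops at $k=d/\sqrt{\log d}$, where the region becomes as narrow as the widest gaps between lattice directions, and the optimum for larger $k$ is open. We also do not know whether the logarithmic factor persists when the two responses come from different product laws, since (4.4) can then fail.
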